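# Sharp Rates for Byzantine-resilient Federated Learning with User-level Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated learning system must tolerate clients that lie without exposing the clients that do not. Xiang et al. recently bounded the error of empirical risk minimization under both requirements, with a trusted server. Their upper and lower bounds differ by problem-dependent factors for strongly convex objectives, and polynomially for non-convex ones. We determine both rates up to constants.

Suppose $f$ of $n$ clients are Byzantine, and let $\rho=\sqrt{d\log(1/\delta)}/(n\epsilon)$. Let $G$ and $C\le\infty$ bound the root-mean-square and the largest deviation of the honest gradients from their mean. For $\mu$-strongly convex objectives, the minimax squared error is $\mu^{-2}\min\{C^2\varphi^2,G^2\varphi\}$, where $\varphi=f/n+\rho$. For $L$-smooth non-convex objectives with initial gap $\Delta$, the optimal squared gradient norm in high dimension is

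$$\min\{C^2\varphi^2,\;G^2\varphi\}+\min\{(L\Delta C\rho^2)^{2/3},\;G\rho\sqrt{L\Delta}\}.$$

The non-convex lower bound covers protocols in which clients access their losses through values and gradients, including protocols with local steps. To our knowledge it is new even without Byzantine clients, where it raises the known bound from $\rho^2$ to $\rho^{4/3}$.

## 1 Introduction

In federated learning (FL), a server trains a model by repeatedly sending it to clients and collecting their updates. Faulty clients can return arbitrary updates, and the sequence of broadcast models can reveal the data of honest clients. Byzantine resilience addresses the first risk, and user-level differential privacy (DP) addresses the second.

Xiang et al. [1] study the two together under a trusted server. Their main result is a pair of bounds for strongly convex objectives, whose privacy terms differ by a factor $(L/\mu)(C/G)^2$. They leave open both the removal of their bounded-gradient assumption and the gap for non-convex objectives. That gap is present even when every client is honest [5, 9].

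> **Question:** *What is the exact price of Byzantine resilience and user-level privacy, with or without convexity, when gradients need not be bounded?*

The table lists the non-vanishing error terms. Strongly convex entries bound $\mu^2\|\hat\theta-\theta^*\|^2$, and non-convex entries bound $\|\nabla F(\hat\theta)\|^2$.

| | Strongly convex | Non-convex |
|---|---|---|
| Lower bound of [1] ($C=\infty$) | $G^2(f/n+\rho^2)$ | $G^2(f/n+\rho^2)$ |
| Upper bound of [1] ($C<\infty$) | $G^2f/n+(L/\mu)C^2\rho^2$ | $G^2f/n+C\rho\sqrt{L\Delta}$ |
| This paper, upper and lower | $\mathcal E(\varphi)$ | $\mathcal E(\varphi)+\mathcal E_{\rm nc}$ |

Here and throughout,

$$\varphi=\frac fn+\rho,\qquad \mathcal E(x)=\min\{C^2x^2,\,G^2x\},\qquad \mathcal E_{\rm nc}=\min\{(L\Delta C\rho^2)^{2/3},\,G\rho\sqrt{L\Delta}\}.$$

**Contributions.**

- Section 4 proves the lower bounds. The main one is Theorem 2, for non-convex objectives. It forces a protocol to solve many private mean estimation problems in sequence on one privacy budget.
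- Section 5 gives two algorithms. Neither needs bounded gradients, and both are private on all inputs.
- Section 6 shows that they attain the lower bounds with no logarithmic loss. This removes the factor $L/\mu$ from the main theorem of [1], and improves its non-convex privacy term from $\rho$ to $\rho^{4/3}$.

## 2 Related Work

**Private optimization.** Without faults, the rate $C^2\rho^2$ for strongly convex Lipschitz losses goes back to Bassily et al. [4]. For non-convex losses, private variance reduction reaches squared gradient norm $\rho^{4/3}$ [5, 6, 7], while the best lower bound we know of is $\rho^2$ [5]. Menart et al. [8] and Lowy et al. [9] treat Polyak–Łojasiewicz (PL) losses. The latter also beat $\rho^{4/3}$ for general losses when $d<n\epsilon$, using exponentially many evaluations. Menart and Nikolov [10] prove running-time lower bounds for convex optimization with private oracles, whereas Theorem 2 limits attainable accuracy. The term $G^2\rho$ is familiar from private estimation and convex optimization with heavy tails [11, 12, 13].

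**Byzantine-resilient learning with DP.** Allouah et al. [2, 3] consider an untrusted server and bounded gradients. Islamov et al. [14] dispense with bounded gradients. Their guarantee is stated for local DP, and its error floor scales with $L\Delta$. We are not aware of an earlier Byzantine-resilient method that reaches $\rho^{4/3}$.

**Techniques we build on.** Our hard function uses the hidden chain and soft projection of Carmon et al. [15], and a smooth progress selector in the spirit of Arjevani et al. [16]. The tracing argument is a form of fingerprinting [17, 18], with the replication device of Steinke and Ullman [19]. What we add is a gate that makes every link of the chain cost privacy.

Algorithm 1 is a robust version of SPIDER [20]. Its closest relative is the method of [8], which also uses normalized steps and decreasing targets. Algorithm 2 uses the Huber mean, which is the fixed point of centered clipping [21] and was used for private estimation in [22]. Testing gradient concentration with AboveThreshold follows Asi and Liu [23].

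## 3 Problem Formulation

**Federated learning system.** The dataset of client $i\in[n]$ defines a loss $F_i:\mathbb R^d\to\mathbb R$, whose gradient the client can evaluate exactly. In each round, the server publishes a message and each client replies to the server. The *transcript* is everything the server publishes, including its output $\hat\theta$.

**Threat model.** At most $f$ clients are Byzantine. They may collude and send anything, but they learn about honest data only through the transcript. With $\mathcal G$ the set of honest clients, the objective is $F=|\mathcal G|^{-1}\sum_{i\in\mathcal G}F_i$.

**Definition 1 (Byzantine user-level DP [1]).** Random variables $X,X'$ are $(\epsilon,\delta)$-*close* if $\Pr[X\in Q]\le e^\epsilon\Pr[X'\in Q]+\delta$ for all measurable $Q$, and vice versa. An algorithm is *private* if, under every Byzantine strategy, replacing one honest client's dataset gives $(\epsilon,\delta)$-close transcripts.

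**Conventions.** Fix $\nu>0$ and $\gamma\in(0,1)$. The letters $c$ and $K$ denote sufficiently small and sufficiently large positive constants. These, and the constants hidden in $\lesssim$, depend only on $\nu$ and $\gamma$. With $\ell=\log(1/\delta)$ and $n\ge2$, we always assume

$$n\ge(2+\nu)f,\qquad \epsilon\le1,\qquad \delta\le n^{-1-\gamma},\qquad d\ge K\ell,\qquad \rho\le1 .$$

In particular $n$, $\ell$ and $d$ exceed any prescribed constant. We write $\mathrm{clip}_\tau$ for projection onto the centered ball of radius $\tau$. The Huber function $H_\tau$ is defined by $H_\tau(0)=0$ and $\nabla H_\tau=\mathrm{clip}_\tau$.

## 4 Lower Bound

Proofs for this section are in Appendix B.

**Assumption 1.** Each honest $F_i$ is $L$-smooth, and $F(0)-\inf F\le\Delta$. For some $0<G\le C\le\infty$ and $B\ge0$, every $\theta$ satisfies

$$\frac1{|\mathcal G|}\sum_{i\in\mathcal G}\|\nabla F_i(\theta)-\nabla F(\theta)\|^2\le G^2+B^2\|\nabla F(\theta)\|^2,\qquad \max_{i\in\mathcal G}\|\nabla F_i(\theta)-\nabla F(\theta)\|\le C .$$

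The first inequality is the heterogeneity condition of [1]. The second is vacuous when $C=\infty$, and it follows if gradients are bounded by $C/2$. Unlike a gradient bound, it is compatible with strong convexity on $\mathbb R^d$. Our hard instances have $B=0$, so they apply for every $B$.

**Theorem 1 (Strongly convex).** Let $0<\mu\le L$. For every private algorithm, there is an instance of $\mu$-strongly convex quadratics satisfying Assumption 1 on which

$$\mu^2\,\mathbb E\|\hat\theta-\theta^*\|^2=\mathbb E\|\nabla F(\hat\theta)\|^2\gtrsim\min\{\mu\Delta,\;\mathcal E(\varphi)\}.$$

For the non-convex bound we specify how clients access their losses.

**Definition 2 ($N$-query protocol).** A client accesses $F_i$ only by querying a point $\theta$ and receiving $(F_i(\theta),\nabla F_i(\theta))$. Its queries are determined by the transcript so far and its own earlier answers. At most $N$ queries are made in total, on any input. The clients' messages and the server's computations are arbitrary and may be randomized.

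Random queries are available through published coins. Each client in our instances holds one record, so minibatch gradients are exact. The definition therefore covers ByzULDP [1], private FedAvg with local steps, and the methods of [5, 6, 7] with their iterates published.

**Theorem 2 (Non-convex).** Suppose $\rho^2L\Delta\le G^2$, and set

$$J_*=\max\Big\{\Big(\frac{L\Delta}{C^2\rho}\Big)^{2/3},\ \frac{L\Delta}{G^2}\Big\}.$$

If $d\ge KJ_*\log^2(Nd)$, then for every private $N$-query protocol there is an instance satisfying Assumption 1 on which

$$\mathbb E\|\nabla F(\hat\theta)\|^2\gtrsim\min\{L\Delta,\ \mathcal E(\varphi)+\mathcal E_{\rm nc}\}.$$

For example, let $f=0$ and $G=C=L=\Delta=1$. The bound is then $\rho^{4/3}$ whenever $n\epsilon\le c\,d^2/\log^3(Nd)$. By Lemma 3 below, the hard losses are 1-Lipschitz, so this is the standard setting of [5].

The theorems follow from three lemmas. The first two adapt standard constructions.

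**Lemma 1 (Non-Byzantine).** Theorem 1 holds with $\mathcal E(\rho)$ in place of $\mathcal E(\varphi)$.

**Lemma 2 (Non-private).** Theorem 1 holds with $\mathcal E(f/n)$ in place of $\mathcal E(\varphi)$.

**Lemma 3 (Sequential).** Let $J$ be an integer with $1\le J\le\rho^{-2}$ and $d\ge KJ\log^2(Nd)$. For every private $N$-query protocol, there is an instance satisfying Assumption 1, with all clients honest, on which

$$\mathbb E\|\nabla F(\hat\theta)\|^2\gtrsim\min\{C^2\rho^2J,\ G^2\rho\sqrt J,\ L\Delta\rho/\sqrt J\}.$$

If $\rho J\le1$, its losses are also $C$-Lipschitz.

To prove Lemma 3 we split $\theta=(z,w)$ and build $J$ stages. In stage $j$, the clients' gradients pull $w$ toward noisy copies of a hidden vector $u_j$. Only a query with $w$ near $u_j$ reveals the direction in which $z$ must move to open the next stage.

The server can compute $u_j$ accurately, but it can steer queries only by publishing, and no single client knows $u_j$ well enough. A successful transcript therefore yields estimates of all $J$ vectors. This amounts to private mean estimation in dimension about $Jd$.

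## 5 Algorithms

### 5.1 ByzSpider

The server maintains a gradient estimate $v$ and a bound $r$ on its error. It steps when $v$ is large compared with $r$, and otherwise refreshes $v$.

The rule $\mathrm{Agg}$ is the mean if $f\le n/320$. Otherwise it is the coordinate-wise trimmed mean (CWTM), which discards the $f$ largest and $f$ smallest values of each coordinate before averaging. For $k\ge0$ set

$$a_k=2^{-k}\sqrt{2L\Delta},\qquad \lambda_k=\min\{C/a_k,\ G^2/a_k^2+B^2\},\qquad \Lambda_k=1+\lambda_k .$$

> **Algorithm 1 (ByzSpider).** Input: a number of epochs $M$ and step limits $T_1,\dots,T_M\ge1$. Set $\theta=0$.
>
> For $k=1,\dots,M$, set $v=0$ and $r=2a_k$. While $\|v\|+r>a_k$ and fewer than $T_k$ steps have been taken in this epoch, run one of the following rounds.
>
> - **Refresh**, if $\|v\|\le4r$. Clients send $x_i=\nabla F_i(\theta)$. With $\tau=5r(1+20\lambda_k)$, set
> $$v\leftarrow\mathrm{Agg}(\mathrm{clip}_\tau x_1,\dots,\mathrm{clip}_\tau x_n)+\tfrac r8Z_t,\qquad r\leftarrow r/2 .$$
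> - **Step**, if $\|v\|>4r$. Publish $\theta^+=\theta-\frac{a_k}{2L}\frac v{\|v\|}$. Clients send $x_i=\nabla F_i(\theta^+)-\nabla F_i(\theta)$. Set
> $$v\leftarrow v+\frac1n\sum_i\mathrm{clip}_{a_k/2}\,x_i+\frac{a_k}{10\sqrt{\Lambda_k}}Z_t,\qquad r\leftarrow r+\frac{2a_k}{\Lambda_k},\qquad\theta\leftarrow\theta^+ .$$
>
> Output $\hat\theta=\theta$.

Here $t$ counts rounds, and Byzantine clients send arbitrary $x_i$. The server draws $Z_t\sim\mathcal N(0,I/(100d))$, and replaces it by $0$ if keeping it would violate

$$\Big\|\sum_{s\in \mathcal I}Z_s\Big\|\le\sqrt{|\mathcal I|}\qquad\text{for every interval }\mathcal I\subseteq[t].\tag{1}$$

By induction on $t$, condition (1) always holds.

Refreshes use much more privacy than steps. Between refreshes, Byzantine clients bias $v$ at a bounded rate, and $r$ accounts for that bias.

### 5.2 ByzHuber

The second algorithm handles strongly convex objectives with very large condition numbers. It clips around a center that is never published. Set

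$$\zeta=\frac12-\frac1{2+\nu},\qquad \tau=64\,\zeta^{-3/2}\min\{C,\,G/\sqrt\varphi\},\qquad \sigma^2=\frac{400\,T\tau^2\ell}{n^2\epsilon^2}.$$

For messages $x=(x_1,\dots,x_n)$, let $h(x)$ be the least-norm minimizer of $v\mapsto\sum_iH_\tau(v-x_i)$. Let $q(x)$ be the largest $q$ such that at least $q$ indices $i$ satisfy $|\{j:\|x_j-x_i\|\le\zeta\tau/8\}|\ge q$.

> **Algorithm 2 (ByzHuber).** Input: $T$. Set $\theta^0=0$. Draw $Y\sim\mathrm{Lap}(4/\epsilon)$ and $Y_0,\dots,Y_{T-1}\sim\mathrm{Lap}(8/\epsilon)$, and clip each to $[-\zeta n/10,\zeta n/10]$.
>
> For $t=0,\dots,T-1$:
> 1. Publish $\theta^t$. Clients send $x_i=\nabla F_i(\theta^t)$.
> 2. If $q(x)+Y_t<(1+\zeta)n/2+Y$, stop and output $\theta^t$.
> 3. Set $\theta^{t+1}=\theta^t-\eta_t\big(h(x)+\mathcal N(0,\sigma^2I)\big)$, where $\eta_t=2/(\mu(t+1)+2L)$.
>
> Output $\hat\theta=\theta^T$.

## 6 Convergence Analysis (Upper Bound)

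Proofs for this section are in Appendices C and D.

### 6.1 Additional Assumptions

**Assumption 2.** $B^2f/n\le c$.

Up to the constant, this is the restriction on $B$ imposed in [1]. We call $F$ $\mu$-*PL* if $\|\nabla F\|^2\ge2\mu(F-\inf F)$ everywhere. Every $\mu$-strongly convex function is $\mu$-PL.

### 6.2 Privacy Results

**Theorem 3 (Privacy).** Algorithm 1 is private if

$$\rho^2\sum_{k=1}^M\big(\Lambda_k^2+\Lambda_kT_k\big)\le c.\tag{2}$$

Algorithm 2 is private if $\log(T/\delta)\le c\,\epsilon n$. Neither claim requires Assumption 1.

### 6.3 Convergence Results

**Theorem 4 (Strongly convex).** Let Assumptions 1 and 2 hold.

**(a)** If $F$ is $\mu$-strongly convex, $B=0$ and $\log(T/\delta)\le c\,\epsilon n$, then Algorithm 2 is private and

$$\mathbb E\|\hat\theta-\theta^*\|^2\lesssim\frac{\mathcal E(\varphi)}{\mu^2}+\frac{L^2\|\theta^*\|^2}{\mu^2T^2}.$$

**(b)** If $F$ is $\mu$-PL with $\mu\le L$, then Algorithm 1 with suitable inputs is private. With $b=1+B^2$, it satisfies with probability one

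$$\|\nabla F(\hat\theta)\|^2\lesssim\mathcal E\Big(\varphi+\frac L\mu\rho^2\Big)+L\Delta\exp\Big(-\frac{c}{\rho^2\,b\,(b+L/\mu)}\Big).$$

**Theorem 5 (Non-convex).** Let Assumptions 1 and 2 hold. Algorithm 1 with suitable inputs is private and satisfies with probability one

$$\|\nabla F(\hat\theta)\|^2\lesssim\min\big\{L\Delta,\ \mathcal E(\varphi)+\mathcal E_{\rm nc}+(1+B^2)^2L\Delta\rho^2\big\}.$$

**Remark 1 (Optimal bound for strongly convex objectives).** In Theorem 4(a), $T$ may be exponential in $\epsilon n$, and the non-vanishing term matches Theorem 1. If $\mu\Delta<\mathcal E(\varphi)$, the output $0$ matches it instead. Three comparisons with [1] follow.

- *Condition number.* Since $\mathcal E(\varphi)\lesssim G^2f/n+C^2\rho^2$, the factor $L/\mu$ is unnecessary.
- *Unbounded gradients.* For $C=\infty$ the rate is $G^2(f/n+\rho)$. The lower bound $G^2(f/n+\rho^2)$ of [1] is therefore not tight on its own class.
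- *Few faults.* For $C\asymp G$, the Byzantine term improves from $G^2f/n$ to $G^2(f/n)^2$.

Part (b) allows $B>0$ and controls the gradient norm, which is the stronger criterion. When $\rho L/\mu\le1$, it matches Theorem 1 up to the exponential term.

**Remark 2 (Optimal bound for non-convex objectives).** Under the hypotheses of Theorem 2 we have $L\Delta\rho^2\le\mathcal E_{\rm nc}$. So for $B=O(1)$, Theorems 2 and 5 agree up to constants. In particular, the dependence of the privacy term on $\Delta$, which [1] identifies as the obstacle to a matching bound, cannot be removed by any $N$-query protocol.

## 7 Conclusion

For strongly convex objectives, user-level privacy costs as much as an extra fraction $\rho$ of Byzantine clients. Without convexity there is a second cost, $\mathcal E_{\rm nc}$, because the route to a stationary point must itself be published. Both costs are attained without bounded gradients.

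# Appendices

## A Limitations

1. Theorem 2 concerns $N$-query protocols whose whole transcript is private, in high dimension. It does not settle the non-convex rate for a curator who may inspect the losses freely and publishes only the final point.
2. Clients use exact local gradients. We improve the non-vanishing terms of [1], and do not study the stochastic-gradient terms that vanish with the number of rounds.
3. We assume $d\gtrsim\log(1/\delta)$ and a trusted server. For $B>0$, the optimal strongly convex rate is obtained only in the range described in Remark 1.

## B Lower Bound

### B.1 Tracing

Let $D\in\{d,\lfloor d/2\rfloor\}$, and let $J$ be an integer with $1\le J\le\min\{d,\rho^{-2}\}$. Set

$$m=\big\lfloor\sqrt{JD/(8\ell)}\big\rfloor,\qquad k=\lceil\gamma\ell/(4\epsilon)\rceil,\qquad p=mk/n .$$

Then $m$ exceeds any prescribed constant, and $\rho\sqrt J\lesssim p\le\rho\sqrt J\le1$. Form $m$ disjoint groups of $k$ clients, and call the other clients *ungrouped*.

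For $i\in[m]$ and $j\in[J]$, draw independent $u_j,\xi_{ij}\sim\mathcal N(0,I_D/D)$. Define

$$x_{ij}=u_j+33\,\xi_{ij},\qquad \hat x_{ij}=\mathrm{clip}_{70}\,x_{ij},\qquad \bar x_j=\frac1m\sum_ix_{ij},\qquad \omega_j=\sum_i\xi_{ij}-33\,u_j .$$

The Gaussian vector $\omega_j$ is uncorrelated with every $x_{il}$ and with every $u_l$ for $l\ne j$. It is therefore independent of all of them jointly. Any random vector $w$ independent of $\omega_j$ satisfies

$$\Pr\big[|\langle\omega_j,w\rangle|>\|w\|\big]\le2\exp\Big(-\frac D{2(m+33^2)}\Big)\le2e^{-c\sqrt{d/J}}.\tag{3}$$

Let $\mathcal T$ be the event that $0.9\le\|u_j\|\le1.1$, $\|\xi_{ij}\|\le2$ and $\|\sum_i\xi_{ij}\|\le2\sqrt m$ for all $i,j$. Since $m,J\le d$, Gaussian concentration gives $\Pr[\mathcal T]\ge7/8$. On $\mathcal T$ we have $\hat x_{ij}=x_{ij}$ and $\|\bar x_j-u_j\|\le1/8$.

Say that $w$ *hits* $u_j$ if $\|w-u_j\|\le1/2$. On $\mathcal T$, a hit has $\|w\|\le2$ and $\langle w,u_j\rangle\ge1/3$. Hence, on $\mathcal T$,

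$$w\text{ hits }u_j\ \text{ and }\ |\langle\omega_j,w\rangle|\le\|w\|\quad\Longrightarrow\quad\sum_i\langle\xi_{ij},w\rangle\ge11-2=9.\tag{4}$$

**Lemma B.1.** Consider a random instance in which $\xi_i=(\xi_{ij})_j$ affects only the datasets of group $i$. Let $\Pi$ be the transcript of a private algorithm. For each $i$, let $w^{(i)}_1,\dots,w^{(i)}_J$ have norm at most 2 and be determined by $\Pi$ and by instance variables independent of $\xi_i$. Then

$$\Pr\Big[\sum_{i,j}\langle\xi_{ij},w_j^{(i)}\rangle\ge J\Big]\le\frac14 .$$

*Proof.* Put $S_i=\sum_j\langle\xi_{ij},w^{(i)}_j\rangle$. Define $S_i'$ by the same formula, with the $w_j^{(i)}$ computed from a run in which $\xi_i$ is replaced by an independent copy.

Given that run, $S_i'$ is a centered Gaussian with variance at most $4J/D$. So $\Pr[S_i'\ge J/m]\le e^{-JD/(8m^2)}\le\delta$.

The two runs differ in $k$ clients. Applying group privacy for fixed instance variables and then averaging gives

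$$\Pr[S_i\ge J/m]\le e^{k\epsilon}\delta+ke^{k\epsilon}\delta .$$

A union bound over $i$ gives at most $2n\,e^{k\epsilon}\delta\le2e\,n\,\delta^{1-\gamma/4}\le2e\,\delta^{\gamma/4}\le1/4$. ∎

### B.2 Proof of Lemma 1 (Non-Byzantine)

Take $J=1$ and $D=d$, and drop the index $j$. Clients in group $i$ have loss $\frac\mu2\|\theta\|^2-\frac\alpha p\langle\hat x_i,\theta\rangle$. Ungrouped clients have loss $\frac\mu2\|\theta\|^2$.

The largest gradient deviation is $O(\alpha/p)$, the mean squared deviation is $O(\alpha^2/p)$, and the initial gap is $O(\alpha^2/\mu)$. So Assumption 1 holds with $\alpha^2=c\min\{C^2p^2,G^2p,\mu\Delta\}$.

The vector $w=\mu\hat\theta/\alpha$ is independent of $\omega$. By (3), $|\langle\omega,w\rangle|\le\|w\|$ with probability at least $7/8$. On $\mathcal T$ we have $\nabla F(\hat\theta)=\alpha(w-\bar x)$, so $\|\nabla F(\hat\theta)\|\le3\alpha/8$ implies that $w$ hits $u$.

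Now apply (4) and Lemma B.1 with $w^{(i)}=\mathrm{clip}_2w$. This gives

$$\Pr\big[\|\nabla F(\hat\theta)\|\le3\alpha/8\big]\le\tfrac18+\tfrac18+\tfrac14 .$$

So some fixed instance has $\mathbb E\|\nabla F(\hat\theta)\|^2\gtrsim\alpha^2$. Since $p\asymp\rho$, the lemma follows. ∎

### B.3 Proof of Lemma 2 (Non-private)

Assume $f\ge1$ and put $p=f/n$. Choose a vector $a$ with $\|a\|^2=\min\{\mathcal E(p),\mu\Delta\}$. The first $f$ clients act according to the loss $\frac\mu2\|\theta\|^2-\langle a,\theta\rangle/p$, and the others have loss $\frac\mu2\|\theta\|^2$.

If all clients are honest, then $\theta^*=a/\mu$. If the first $f$ are Byzantine, then $\theta^*=0$. Assumption 1 holds in both cases, and $\hat\theta$ has the same law in both. So one of them has $\mu^2\,\mathbb E\|\hat\theta-\theta^*\|^2\ge\|a\|^2/4$. ∎

### B.4 Proof of Lemma 3 (Sequential)

Take $D=\lfloor d/2\rfloor$ and write points as $(z,w)\in\mathbb R^D\times\mathbb R^D$, ignoring a spare coordinate if $d$ is odd.

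#### Step 1: Selecting the current stage

Fix smooth nondecreasing functions $\Gamma,\Psi,\psi$ on $\mathbb R$ such that:

- $\Gamma=0$ on $(-\infty,2]$ and $\Gamma=1$ on $[3,\infty)$;
- $\Psi=0$ on $(-\infty,1]$, $\Psi'\ge1$ on $[2,3]$, and $\Psi$ is constant on $[4,\infty)$;
- $\psi(y)=y$ on $[-2,2]$, $|\psi|\le3$, and $\psi'=0$ outside $[-3,3]$.

Fix also a smooth radial function $\chi:\mathbb R^D\to[0,1]$, with a profile independent of $D$. It equals 1 for $\|w\|\le1/4$ and 0 for $\|w\|\ge1/2$.

For $y\in\mathbb R^J$, write $\Gamma_l=\Gamma(y_l)$ and $\Gamma_0=1$, and define

$$\pi_j(y)=\Gamma_{j-1}\prod_{l=j}^J(1-\Gamma_l),\qquad j\in[J].$$

Consider independent trials $0,\dots,J$ with success probabilities $\Gamma_l$. Then $\pi_j$ is the probability that the last success is trial $j-1$. In particular $\sum_j\pi_j\le1$.

**Lemma B.2.** Suppose the functions $W_j(y,w)$ are bounded by $O(1)$, and are $O(1)$-Lipschitz and $O(1)$-smooth. Then the same is true of $\sum_j\pi_jW_j$, with constants independent of $J$.

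*Proof.* For $\beta\in[-1,1]^J$, let $A(y)=\sum_j\beta_j\pi_j(y)$. This function is affine in each $\Gamma_l$, and trial $l$ matters only when all later trials fail. So for $l<l'$,

$$\Big|\frac{\partial A}{\partial\Gamma_l}\Big|\le2\prod_{t>l}(1-\Gamma_t),\qquad\Big|\frac{\partial^2A}{\partial\Gamma_l\,\partial\Gamma_{l'}}\Big|\le2\prod_{t>l,\ t\ne l'}(1-\Gamma_t).$$

Since $\Gamma\ge0$ and $\Gamma''$ is bounded, $(\Gamma')^2\lesssim\Gamma$. Therefore

$$\|\nabla A\|^2\lesssim\sum_l\Gamma_l\prod_{t>l}(1-\Gamma_t)\le1,$$

$$\sum_{l<l'}(\partial_l\partial_{l'}A)^2\lesssim\sum_{l<l'}\Gamma_l\Gamma_{l'}\prod_{t>l,\ t\ne l'}(1-\Gamma_t)\le1 .$$

The sums are at most 1 because they add probabilities of disjoint events, which specify the last success and the last two successes respectively. The diagonal of the Hessian is $O(1)$ entrywise, so $\|\nabla^2A\|_{\rm op}=O(1)$.

Choosing $\beta$ to be a vector of signs shows that $\sum_j|\partial_e\pi_j|$ and $\sum_j|\partial_e^2\pi_j|$ are $O(1)$ for every unit direction $e$. The product rule along lines now proves the lemma. ∎

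#### Step 2: The instance

Let $\eta=1/(48\sup\|\nabla\chi\|)<1/2$, and write $H=H_{210}$. Define

$$U(y,w)=-K_1\sum_j\Psi(y_j)-\eta\sum_j\pi_j(y)\,\chi(w-u_j)\,\psi(y_j),$$

$$V_i(y,w)=H(w)+\sum_j\pi_j(y)\big[H(w-\hat x_{ij})-H(w)\big],\qquad\bar\Phi=U+\frac1m\sum_iV_i .$$

By Lemma B.2, the terms of $\bar\Phi$ other than $-K_1\sum_j\Psi(y_j)$ together have gradient norm at most an absolute constant $K_0$. Set $K_1=K_0+2$.

The derivative $\partial_{y_j}\bar\Phi$ is $O(1)$, and it vanishes when $|y_j|\ge4$. So $|y_j\,\partial_{y_j}\bar\Phi|\le K_2$ for an absolute constant $K_2\ge1$. Set $R=\sqrt{8K_2J/\eta}$.

Let $\varpi$ be smooth, concave and nondecreasing, with $\varpi(t)=t$ on $[0,1]$ and $\varpi$ constant on $[2,\infty)$. Put $P(z)=R\,\varpi(\|z\|/R)\,z/\|z\|$. This map has the following properties:

- it is 1-Lipschitz, has norm at most $2R$, and is the identity for $\|z\|\le R$;
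- its Jacobian $P'$ is $O(1/R)$-Lipschitz;
- $P'(z)z=\vartheta P(z)$ for some $\vartheta=\vartheta(z)\in[0,1]$.

Independently of everything else, draw a uniformly random orthonormal system $v_1,\dots,v_J$ in $\mathbb R^D$. Substitute $y_j=\langle v_j,P(z)\rangle$, and define functions of $(z,w)$ by

$$\Phi_0=U+\tfrac\eta4H_R(z),\qquad\Phi_i=\Phi_0+V_i/p,\qquad\Phi=\bar\Phi+\tfrac\eta4H_R(z).$$

Clients in group $i$ have loss $\alpha s\,\Phi_i(\theta/s)$, and ungrouped clients have loss $\alpha s\,\Phi_0(\theta/s)$. Then $F(\theta)=\alpha s\,\Phi(\theta/s)$.

We check Assumption 1. By Lemma B.2, each $V_i$ is $O(1)$-Lipschitz and $O(1)$-smooth. The function $\Phi_0$ is $O(\sqrt J)$-Lipschitz. It is also $O(1)$-smooth, because $\|\nabla_yU\|=O(\sqrt J)=O(R)$. Finally $V_i\ge0$, $|U|=O(J)$ and $\Phi(0)=O(1)$.

Consequently, for every draw:

- the largest gradient deviation is $O(\alpha/p)$, and the mean squared deviation is $O(\alpha^2/p)$;
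- each loss is $O(\alpha/(ps))$-smooth;
- the initial gap is $O(\alpha sJ)$.

So Assumption 1 holds with $s=K\alpha/(pL)$ and

$$\alpha^2=c\min\{C^2p^2,\ G^2p,\ L\Delta p/J\}.\tag{5}$$

The losses are $O(\alpha\sqrt J+\alpha/p)$-Lipschitz. When $\rho J\le1$ this is $O(\alpha/p)$, hence at most $C$.

#### Step 3: The gradient is large before the last stage

**Lemma B.3.** On $\mathcal T$, every point with $y_J\le2$ has $\|\nabla\Phi\|\ge\eta/8$.

*Proof.* If $\|z\|>R$, then

$$\langle\nabla_z\Phi,z\rangle=\vartheta\sum_jy_j\,\partial_{y_j}\bar\Phi+\tfrac\eta4R\|z\|\ge-K_2J+\tfrac\eta4R\|z\|\ge\tfrac\eta8R\|z\| .$$

This suffices, since $R\ge1$.

Now let $\|z\|\le R$, so that $\langle\nabla_z\Phi,v_l\rangle=\partial_{y_l}\bar\Phi+\eta y_l/4$ for every $l$. Let $j\in[J]$ be the least index such that $y_l\le2$ for all $l\ge j$.

*Case 1: $j>1$ and $y_{j-1}<3$.* Then $y_{j-1}\in(2,3)$, so $\langle\nabla_z\Phi,v_{j-1}\rangle\le-K_1+K_0+1=-1$.

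In the remaining cases $\pi_j=1$ and every other $\pi_l$ is zero. All their gradients vanish, because they take values in $[0,1]$.

*Case 2: $\|w-u_j\|\le1/4$.* Then $\langle\nabla_z\Phi,v_j\rangle\le-\eta\psi'(y_j)+\eta y_j/4$. This is at most $-\eta/2$, both when $|y_j|\le2$ and when $y_j<-2$.

*Case 3: $\|w-u_j\|>1/4$.* Here

$$\nabla_w\Phi=\frac1m\sum_i\mathrm{clip}_{210}(w-x_{ij})-\eta\,\psi(y_j)\nabla\chi(w-u_j).$$

The last term has norm at most $1/16$. If $\|w\|\le140$, the average equals $w-\bar x_j$, which has norm at least $1/8$. If $\|w\|>140$, each summand has inner product at least 70 with $w/\|w\|$. Either way $\|\nabla_w\Phi\|\ge1/16$. ∎

#### Step 4: Reaching the last stage violates privacy

Order the queries by round, then by client, then by local order. Count $\hat\theta$ as a final query, and describe each query by the coordinates $(z,w)$ of $\theta/s$.

For $j\in[J]$, let $\mathsf X_j$ be the execution with the same coins in which every loss has $y_j,\dots,y_J$ replaced by 0. Since $\Gamma(0)=\psi(0)=0$, the modified losses depend only on $v_l,u_l$ for $l<j$ and on $x_{il}$ for $l\le j$.

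Thus $\mathsf X_j$ is independent of $\omega_j$. Moreover, given $\mathsf X_j$ and $v_1,\dots,v_{j-1}$, each $v_l$ with $l\ge j$ is uniform on the unit sphere of a subspace of dimension at least $D/2$.

Let $\mathcal U$ be the event that, for every $j$, every query of $\mathsf X_j$ satisfies

$$|\langle v_l,P(z)\rangle|<1\ \text{ for all }l\ge j,\qquad\text{and}\qquad|\langle\omega_j,w\rangle|\le\|w\| .\tag{6}$$

Concentration on the sphere, (3), and the hypothesis $d\ge KJ\log^2(Nd)$ give

$$\Pr[\mathcal U^c]\le2(N+1)J^2\big(e^{-cd/J}+e^{-c\sqrt{d/J}}\big)\le1/8 .$$

**Claim.** On $\mathcal U$, the real execution makes the same queries as $\mathsf X_j$, up to and including its first query that hits $u_j$. If it has no such query, the two executions coincide.

To see this, take a common query that does not hit $u_j$. In a neighborhood of it, $\chi(w-u_j)=0$. By (6), $\Psi(y_l)=\Gamma(y_l)=0$ there for all $l\ge j$, and so $\pi_l=0$ for $l>j$. The real and modified losses therefore agree near the query and return the same answer. The claim follows by induction on the queries.

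Now suppose that $\mathcal T\cap\mathcal U$ holds and $\|\nabla F(\hat\theta)\|<\alpha\eta/8$. By Lemma B.3, the output has $y_J>2$. By (6), the real execution therefore differs from every $\mathsf X_j$.

So for each $j$ there is a first query that hits $u_j$. Call its second component $w_j$. By the claim, this query also occurs in $\mathsf X_j$, so (6) and (4) give

$$\sum_i\langle\xi_{ij},w_j\rangle\ge9 .$$

Next, consider the first query that hits $u_j$ among clients *outside* group $i$. Let $w_j^{(i)}$ be its second component, clipped to norm 2, or 0 if there is no such query. By Definition 2, $w_j^{(i)}$ is determined by the transcript and those clients' losses. These losses do not involve $\xi_i$, so Lemma B.1 applies.

We have $w_j^{(i)}=w_j$ for all but at most one $i$. The exceptional group changes the sum by at most $2\cdot4=8$. Hence

$$\sum_{i,j}\langle\xi_{ij},w_j^{(i)}\rangle\ge J .$$

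Lemma B.1 now yields

$$\Pr\big[\|\nabla F(\hat\theta)\|<\alpha\eta/8\big]\le\tfrac18+\tfrac18+\tfrac14=\tfrac12 .$$

Some fixed instance therefore has $\mathbb E\|\nabla F(\hat\theta)\|^2\gtrsim\alpha^2$. Substituting $p\asymp\rho\sqrt J$ into (5) proves Lemma 3. ∎

### B.5 Proofs of Theorems 1 and 2

Since $\mathcal E(x+y)\le4\max\{\mathcal E(x),\mathcal E(y)\}$, Lemmas 1 and 2 give Theorem 1.

For Theorem 2, applying Theorem 1 with $\mu=L$ gives the lower bound $\min\{L\Delta,\mathcal E(\varphi)\}$. The definition of $J_*$ gives

$$\mathcal E_{\rm nc}=L\Delta\rho/\sqrt{J_*}\le\min\{C^2\rho^2J_*,\ G^2\rho\sqrt{J_*}\}.$$

If $J_*<1$, then $\mathcal E_{\rm nc}\le\mathcal E(\rho)$ and we are done. Otherwise, $\rho^2L\Delta\le G^2\le C^2$ implies $J_*\le\rho^{-2}$. Lemma 3 with $J=\lfloor J_*\rfloor$ then gives the lower bound $\mathcal E_{\rm nc}$. The larger of the two bounds proves the theorem. ∎

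## C Privacy Analysis

Fix two neighboring inputs and the coins of the Byzantine clients. Given the same published history, the two message vectors then differ in at most one entry.

### C.1 Composition

We use a standard form of adaptive Gaussian composition (see [25]).

**Lemma C.1.** Suppose two processes run for a bounded number of rounds and release $\mathcal N(m_t,\sigma_t^2I)$ and $\mathcal N(m_t',\sigma_t^2I)$ in round $t$. The parameters may depend on the earlier releases. If every history satisfies

$$\sum_t\frac{\|m_t-m_t'\|^2}{2\sigma_t^2}\le\varsigma:=\frac{\epsilon^2}{50\ell},$$

then the processes are $(\epsilon/2,\delta/2)$-close.

*Proof.* Call the summands $c_t$. Given the past, the $t$-th increment of the log-likelihood ratio $\mathcal L$ has law $\mathcal N(c_t,2c_t)$. The exponential martingale gives $\mathbb Ee^{\beta\mathcal L}\le e^{\beta(\beta+1)\varsigma}$ for all $\beta>0$. By Markov's inequality, $\mathcal L\le\varsigma+2\sqrt{\varsigma\log(2/\delta)}\le\epsilon/2$ except with probability $\delta/2$. ∎

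If each of two $(\epsilon,\delta/2)$-close variables is altered with probability at most $\delta/10$, the results are $(\epsilon,\delta)$-close. This is because $\frac12+\frac{1+e}{10}<1$.

### C.2 Proof of Theorem 3 for Algorithm 1

**Counting rounds.** In epoch $k$, a refresh requires $5r\ge\|v\|+r>a_k$. So $r\ge a_k/10$ throughout the epoch. Each step therefore multiplies $r$ by at most $1+20/\Lambda_k$, and each refresh halves it.

Since $r$ starts at $2a_k$, the number of refreshes is at most

$$\log_2\big(20\,e^{20T_k/\Lambda_k}\big)\le5+30T_k/\Lambda_k .$$

By (2), the total number of rounds is at most $36\sum_kT_k\le n^2$.

**Cost of a round.** Raising one of $n$ real numbers by $u$ raises their order statistics by nonnegative amounts that sum to $u$. So CWTM is $1/(n-2f)$-Lipschitz in each input.

With either aggregator, a refresh thus has sensitivity $O(\Lambda_kr/n)$. Its noise variance is $r^2/(6400d)$, so it contributes $O(\Lambda_k^2d/n^2)$ to the sum in Lemma C.1.

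A step has sensitivity $a_k/n$ and noise variance $a_k^2/(10^4\Lambda_kd)$. It contributes $O(\Lambda_kd/n^2)$.

**Total.** The sum is $O(d/n^2)\sum_k(\Lambda_k^2+\Lambda_kT_k)$, which is at most $\varsigma$ by (2). So Lemma C.1 applies to the successive values of $v$ when the Gaussians are unmodified. These values determine the transcript.

For each interval, (1) fails for unmodified Gaussians with probability at most $e^{-40d}$. The noise is therefore modified with probability at most $n^4e^{-40d}\le\delta/10$. ∎

### C.3 Proof of Theorem 3 for Algorithm 2

**Lemma C.2 (Huber mean).** Suppose at least $(\frac12+\frac\zeta4)n$ of the $x_i$ lie within $\zeta\tau/8$ of a point $u$. Let $\mathbb B$ be the ball of radius $(1-\zeta/8)\tau$ around $u$. Then $h(x)\in\mathbb B$, and every $v\in\mathbb B$ satisfies

$$\|h(x)-v\|\le\frac2n\Big\|\sum_i\mathrm{clip}_\tau(v-x_i)\Big\|.$$

*Proof.* On $\mathbb B$, each clustered point contributes $\frac12\|v-x_i\|^2$ to the Huber objective. So the objective is $n/2$-strongly convex there. On the boundary of $\mathbb B$, its outward derivative is at least

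$$n\tau\big[(\tfrac12+\tfrac\zeta4)(1-\tfrac\zeta4)-(\tfrac12-\tfrac\zeta4)\big]>0 .$$

By convexity, all minimizers lie in $\mathbb B$. Strong convexity gives the inequality. ∎

If $x$ passes the test in line 2, then $q(x)\ge(\frac12+\frac{3\zeta}{10})n\ge(\frac12+\frac\zeta4)n+1$. So $x$ and any $x'$ differing in one entry satisfy Lemma C.2 with the same $u$. Taking $v=h(x')$ gives

$$\|h(x)-h(x')\|\le4\tau/n.\tag{7}$$

Consider two auxiliary processes, one for each input, that run all $T$ rounds without the test. At a given history, let $x$ and $x'$ be the message vectors under the two inputs. The first process uses $h(x)$. The second uses $h(x')$ if (7) holds, and $h(x)$ otherwise. By Lemma C.1 and the choice of $\sigma$, the two paths are $(\epsilon/2,\delta/2)$-close.

Now run the test along each path, using that process's own messages, and truncate the path where the test stops. Changing one message changes $q$ by at most 1. With unclipped Laplace noise, the test is therefore AboveThreshold for queries of sensitivity 1, whose stopping time is $(\epsilon/2,0)$-DP [24, Theorem 3.23]. The truncated paths are thus $(\epsilon,\delta/2)$-close.

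Clipping alters the Laplace noise with probability at most $(T+1)e^{-\zeta\epsilon n/80}\le\delta/10$. With clipped noise, (7) holds in every round that passes the test. The truncated paths are then exactly the real transcripts. ∎

## D Convergence Analysis

### D.1 Shared Intermediate Results

We use the following bound from [26], which is also proved in [1]. For every set $S$ of $n-f$ inputs with mean $\bar x_S$,

$$\|\mathrm{CWTM}(x)-\bar x_S\|^2\le\frac\kappa{|S|}\sum_{i\in S}\|x_i-\bar x_S\|^2,\qquad\kappa=\frac{6f}{n-2f}\Big(1+\frac f{n-2f}\Big)\lesssim1 .$$

Averaging over subsets of size $n-f$ extends it to larger $S$.

**Lemma D.1 (Refresh).** Suppose $\lambda_kf/n\le c$, $s\ge a_k$ and $\|\nabla F(\theta)\|\le s$. Let $\tau=(1+20\lambda_k)s$. If honest clients send $x_i=\nabla F_i(\theta)$, then

$$\|\mathrm{Agg}(\mathrm{clip}_\tau x_1,\dots,\mathrm{clip}_\tau x_n)-\nabla F(\theta)\|\le s/40 .$$

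*Proof.* Write $g=\nabla F(\theta)$ and $\lambda=\lambda_k$. Clipping moves an honest $x_i$ by at most $(\|x_i-g\|-20\lambda s)_+$.

If $\lambda=C/a_k$, this is zero. Otherwise it is at most $\|x_i-g\|^2/(80\lambda s)$, and $G^2+B^2s^2\le\lambda s^2$. In both cases the mean of the clipped honest messages is within $s/80$ of $g$.

It remains to show that $\mathrm{Agg}$ is within $s/80$ of that mean. If $f\le n/320$, the distance is at most

$$2\tau f/n=(2f/n+40\lambda f/n)\,s\le s/80 .$$

Otherwise $\lambda\le320c\le1$. Clipping does not increase variance, so the clipped honest messages have variance at most $\min\{C^2,G^2+B^2s^2\}\le\lambda s^2$. The CWTM bound gives distance at most $\sqrt{320c\kappa}\,s\le s/80$. ∎

**Lemma D.2 (One epoch).** Suppose $\lambda_kf/n\le c$ and $\|\nabla F(\theta)\|\le2a_k$ at the start of epoch $k$. Then $\|v-\nabla F(\theta)\|\le r$ throughout the epoch, and each step decreases $F$ by more than $a_k^2/(6L)$.

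*Proof.* Drop the index $k$. The error bound holds initially, and the first round is a refresh.

Suppose the bound holds just before a refresh. Then $s=5r$ satisfies the hypotheses of Lemma D.1. Let $r_0=r/2\ge a/10$ be the new value of $r$. By Lemma D.1 and (1), the error after the refresh is at most $r/8+r/8=r_0/2$.

In a step, honest messages have norm at most $a/2$ by smoothness, so they are not clipped. The average of all clipped messages thus differs from $\nabla F(\theta^+)-\nabla F(\theta)$ by at most $af/n\le a/\Lambda$.

By (1), the error $j$ steps after the refresh is at most

$$\frac{r_0}2+\frac{ja}\Lambda+\frac a{10}\sqrt{\frac j\Lambda}\ \le\ \frac{r_0}2+\frac{ja}\Lambda+\frac a{20}\Big(1+\frac j\Lambda\Big)\ \le\ r_0+\frac{2ja}\Lambda .$$

The right side is the current value of $r$, which proves the first claim.

At a step we have $\|v\|>4r$, so

$$\Big\langle\nabla F(\theta),\frac v{\|v\|}\Big\rangle\ge\|v\|-r\ge\tfrac35(\|v\|+r)>\tfrac35a .$$

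By smoothness, $F$ decreases by at least $\frac{3a^2}{10L}-\frac{a^2}{8L}>\frac{a^2}{6L}$. ∎

**Step limits.** Take $T_k=3\cdot4^k$ in the non-convex case and $T_k=\lceil12L/\mu\rceil$ in the PL case. Under the hypotheses of Lemma D.2, $T_k$ steps would decrease $F$ by more than $\Delta$ in the first case, and by more than $2a_k^2/\mu$ in the second. Either amount exceeds the gap at the start of the epoch.

So the limit is never reached, and the epoch ends with $\|\nabla F\|\le\|v\|+r\le a_k$. Smoothness gives $\|\nabla F(0)\|\le a_0$. By induction over epochs,

$$\|\nabla F(\hat\theta)\|\le a_M\qquad\text{whenever }\lambda_kf/n\le c\text{ for all }1\le k\le M.\tag{8}$$

**Parameter bounds.** Write $b=1+B^2$ and $\lambda_*=\min\{C/a_M,\,G^2/a_M^2\}$. For $k\le M$, the definitions give

$$\lambda_k\le B^2+2^{k-M}\lambda_*,\qquad\text{and}\qquad a_M^2\ge K\mathcal E(x)\ \Longrightarrow\ \lambda_*x\le K^{-1/2}.\tag{9}$$

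If $a_M^2\ge K\mathcal E(\varphi)$, then (9) and Assumption 2 give the hypothesis of (8). If $M=0$, the algorithm outputs $0$, and (2) and (8) hold trivially.

### D.2 Strongly Convex Objectives

**Proof of Theorem 4(a).** Privacy is Theorem 3. Let $g=\nabla F(\theta^t)$.

Since $\tau\ge32\zeta^{-3/2}G$, Chebyshev's inequality shows that at most $\zeta n/4$ honest messages are farther than $\zeta\tau/16$ from $g$. Also $|\mathcal G|\ge(\frac12+\zeta)n$. Hence $q(x)\ge(\frac12+\frac{3\zeta}4)n$, and the test always passes.

Lemma C.2 with $u=v=g$ gives

$$\|h(x)-g\|\le\frac2n\Big(f\tau+\sum_{i\in\mathcal G}(\|x_i-g\|-\tau)_+\Big)\le4\tau\varphi .$$

For the last inequality, the sum vanishes if $C\le G/\sqrt\varphi$. Otherwise it is at most $nG^2/\tau\le n\tau\varphi$.

Since $\eta_t\le1/L$, an exact gradient step multiplies the distance to $\theta^*$ by at most $1-\eta_t\mu$. So $D_t=\mathbb E\|\theta^t-\theta^*\|^2$ satisfies

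$$D_{t+1}\le(1-\eta_t\mu)D_t+\frac{\eta_t}\mu(4\tau\varphi)^2+\eta_t^2d\sigma^2 .$$

Put $s=t+2L/\mu$, so that $\eta_t\mu=2/(s+1)$. Multiplying by $s(s+1)$ gives

$$s(s+1)D_{t+1}\le(s-1)sD_t+\frac{2s(4\tau\varphi)^2+4d\sigma^2}{\mu^2}.$$

Sum over $t<T$ and use $d\sigma^2=400\,T\tau^2\rho^2$ to obtain

$$D_T\le\frac{4L^2D_0}{\mu^2T^2}+\frac{16\tau^2\varphi^2+1600\,\tau^2\rho^2}{\mu^2}.$$

Finally, $\rho\le\varphi$ and $\tau^2\varphi^2\lesssim\mathcal E(\varphi)$. ∎

**Proof of Theorem 4(b).** Let $M\ge0$ be the largest integer such that

$$a_M^2\ge K\,\mathcal E(\varphi+\rho^2L/\mu)\qquad\text{and}\qquad M\rho^2b\,(b+L/\mu)\le1/K,$$

and let $M=0$ if there is none. For $M\ge1$, (9) gives

$$\rho^2\sum_k(\Lambda_k^2+\Lambda_kT_k)\lesssim M\rho^2b\,(b+L/\mu)+(\lambda_*\rho)^2+\lambda_*\rho^2L/\mu\lesssim K^{-1/2}.$$

So (2) holds for large $K$, and (8) applies. One of the two defining conditions fails at $M+1$. Since $a_M^2=4a_{M+1}^2=8L\Delta\,4^{-(M+1)}$, the stated bound follows. ∎

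### D.3 Non-convex Objectives

**Proof of Theorem 5.** Put

$$\alpha^2=K\big[\mathcal E(\varphi)+\mathcal E_{\rm nc}+b^2L\Delta\rho^2\big].$$

Let $M\ge0$ be the largest integer with $a_M\ge\alpha$, and let $M=0$ if there is none. Then $a_M^2\le\min\{2L\Delta,4\alpha^2\}$.

Suppose $M\ge1$, and recall that $4^M=2L\Delta/a_M^2$. The three terms of $\alpha^2$ give, in order,

$$\lambda_*\rho\le K^{-1/2},\qquad\lambda_*\rho^24^M=2\min\Big\{\frac{L\Delta C\rho^2}{a_M^3},\ \frac{L\Delta G^2\rho^2}{a_M^4}\Big\}\le\frac2{K^{3/2}},\qquad b^2\rho^24^M\le\frac2K .$$

By (9),

$$\rho^2\sum_k(\Lambda_k^2+\Lambda_kT_k)\lesssim\rho^2\big[Mb^2+\lambda_*^2+(b+\lambda_*)4^M\big]\lesssim\frac1K .$$

So (2) holds for large $K$, and the algorithm is private. By (8), $\|\nabla F(\hat\theta)\|^2\le a_M^2\le\min\{2L\Delta,4\alpha^2\}$. ∎
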